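# How Far Can One Record Move the Rest of the Epoch?

Claude

*Autonomous unpublished manuscript*

### A Noise Threshold for the Step-by-Step Privacy of Shuffled DP-SGD

## Abstract

The iterates of shuffled DP-SGD carry clues about which records have not been used yet. We ask how much the change of one record can alter these clues. The answer has a threshold at $\sigma^2\asymp bL^2$, where $\sigma$ is the noise level, $b$ the batch size and $L$ the clipping norm. If $b=1$ or $\sigma^2\ge 50bL^2$, then after any transcript the unused parts of two neighboring datasets can be coupled as neighbors. Each step is then exactly as private, in the worst case, as fresh subsampling from the unused records. The case $b=1$ proves a conjecture of Berthier. If $\sigma^2\le (b-1)L^2$, one record can displace polynomially many others, and the conjectured rate fails. If $b\geq 2$ and $\sigma\le 1.2L$, it can displace all the unused records.

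**Keywords:** differential privacy, shuffling, stochastic gradient descent, couplings, windable functions.

## Introduction

When batches are sampled independently, the privacy of DP-SGD can be accounted one step at a time. Shuffling breaks this independence. A record is used once per epoch, so every iterate changes an observer's belief about the batches still to come, and this belief depends on the private data. Berthier [1] identified it as the obstacle to a step-by-step analysis. She conjectured that with batch size one, each step nevertheless enjoys amplification by subsampling, conditionally on the past.

We study the object behind this belief, the *remaining dataset*. Suppose that two neighboring datasets have produced the same iterates. Are their unused parts still neighbors? A chain reaction seems possible. The modified record may explain some step better than another record did. That record must then be placed elsewhere, where it displaces further records, and so on.

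We show that with enough noise the chain never branches, and so it ends at a single unused record. With minibatches and less noise, it can branch and grow into an avalanche. We locate the boundary up to a constant factor, for all batch sizes.

Section 1 states the question and reviews earlier work. Section 2 treats high noise and Section 3 treats low noise. A star in a title signals new results, and the longer computations are in the appendix.

## 1 Motivation: What the Past Reveals

### 1.1 Algorithm

At the start of an epoch, the $n$ records are uniformly permuted and cut into batches $S_1,S_2,\dots$ of size $b$. Step $r$ computes
$$g_{r,i}=\mathit{Clip}(\nabla\ell(\theta_{r-1},x_i),L),\qquad y_r=\sum_{i\in S_r}g_{r,i}+\mathcal N(0,\sigma^2I_d),\qquad \theta_r=\theta_{r-1}-\frac\gamma b\,y_r .$$
For $b=1$ this is Algorithm 1 of [1]. We make no convexity or smoothness assumption. The *transcript* $\theta_{[1:t]}$ is equivalent to $y_{[1:t]}$. Earlier epochs use independent permutations and only determine $\theta_0$, so we consider a single epoch. We write $g_r(S)=\sum_{i\in S}g_{r,i}$, and likewise for other indexed quantities.

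### 1.2 The Remaining Dataset

Let $\mathcal D=V\cup\{x\}$ and $\mathcal D'=V\cup\{x'\}$ be neighboring datasets. Records are labeled, so that equal values count as different elements.

Fix a transcript of length $t$. It determines the vectors $g_{r,i}$ for all $r\le t+1$ and $i\in V\cup\{x,x'\}$. A *configuration* is a sequence $\omega=(S_1,\dots,S_t)$ of disjoint $b$-subsets of the dataset. By Bayes' rule, its posterior probability is proportional to
$$\prod_{r=1}^t f_r(S_r),\qquad f_r(S)=\exp\Big(-\frac{\|y_r-g_r(S)\|^2}{2\sigma^2}\Big).\tag{1}$$
Let $U$ and $U'$ be the sets of unused records under the posteriors for $\mathcal D$ and $\mathcal D'$. Both have size $m=n-tb$, and we assume $m\ge b$. Given the transcript and $U$, the next batch is a uniform $b$-subset of $U$.

**Definition 1.1** (One-record property)**.** *The algorithm has the one-record property if, for all neighboring datasets and every transcript, $U$ and $U'$ can be coupled so that $|U\setminus U'|\le1$ almost surely.*

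For $b=1$, the belief of [1] is $B_{t+1}^i=\mathbb P[i\in U]/m$. The property implies that changing one record moves this belief by at most $1/m$ in total variation.

We write $\varepsilon_t(\alpha)$ for the Rényi divergence of order $\alpha>1$ between the laws of $y_{t+1}$ under $\mathcal D$ and $\mathcal D'$, given the transcript. Bounds on $\varepsilon_t(\alpha)$ that hold for all transcripts add up to a Rényi differential privacy (RDP) guarantee [14].

### 1.3 Main Approaches

For independent batches the past plays no role, and $\varepsilon_t(\alpha)$ is quadratic in the sampling rate [17]. Its counterpart for shuffling was studied in [1, 2], and is left as Conjecture 1 in [1].

Other analyses avoid the posterior (1). Erlingsson et al. [6] compose over steps, but they first reveal the order of the other records, and they need pure local privacy. Feldman, McMillan and Talwar [8] bound the privacy of the whole transcript at once. Conditional composition [4, 16] controls the participation of the modified record outside a bad event. On the negative side, Chua et al. [5] show that shuffled batches can be much less private over an epoch than Poisson batches.

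None of these results bounds one Gaussian step conditionally on an arbitrary transcript. We have found no earlier study of the one-record property or of its dependence on the batch size.

## 2 One Record Stays One Record*

### 2.1 Privacy of One Step

**Theorem 2.1** (High noise)**.** *The one-record property holds, for every loss and in every dimension, in each of the following cases:*

- *$b=1$, with any $\sigma>0$;*
- *$b=2$ and $\sigma^2\ge3L^2$;*
- *any $b$, and $\sigma^2\ge50bL^2$.*

Let $\mathrm{Sub}_{b,m}$ be the mechanism that takes $m$ vectors of norm at most $L$, sums a uniform $b$-subset of them, and adds $\mathcal N(0,\sigma^2I)$.

**Theorem 2.2** (Conditional amplification)**.** *In the cases of Theorem 2.1, and conditionally on any transcript, step $t+1$ satisfies every RDP or $(\varepsilon,\delta)$ guarantee of $\mathrm{Sub}_{b,m}$. No better guarantee holds for all losses, dimensions and transcripts. If moreover $\sigma\ge2L$, then*
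$$\varepsilon_t(\alpha)\le\frac{10\,\alpha L^2}{\sigma^2}\Big(\frac bm\Big)^2+c_\alpha\Big(\frac bm\Big)^3,\tag{2}$$
*where $c_\alpha$ depends only on $\alpha$.*

*Proof.* The two conditional laws are $\mathbb E[\mathrm{Sub}_{b,m}(U)]$ and $\mathbb E[\mathrm{Sub}_{b,m}(U')]$. Under the coupling, the two inputs are equal or neighboring. The first claim follows because $\exp((\alpha-1)D_\alpha(P\|Q))$ and $\sup_A\,(P(A)-e^\varepsilon Q(A))$ are jointly convex in $(P,Q)$. Optimality and (2) are proved in Appendix A.2. □

For $b=1$ we have $m=n-t$, and $m^{-2}=(m+1)^{-2}+O((m+1)^{-3})$. Thus (2) proves Conjecture 1 of [1] with its most optimistic constant, $C=16$. Summing over a pass stopped after $\tau n$ steps, for fixed $\alpha$ and $\tau<1$, gives RDP
$$\frac{10\,\alpha\tau L^2}{(1-\tau)n\sigma^2}+O(n^{-2}).$$
Conjecture 2 of [1] follows by composing the passes.

### 2.2 Windable Likelihoods

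A *pairing* of a set $E$ is a partition of $E$ into pairs. It *crosses* $S\subset E$ if every pair has exactly one element in $S$. The following notion comes from approximate counting. It is McQuillan's windability [13], specialized to sets of fixed size; see also [12].

**Definition 2.1** (Windability)**.** *A nonnegative function $f$ on $b$-subsets is windable if, for all disjoint $C,E$ with $|E|=2k$ and $|C|=b-k$, there are weights $w_{C,E}(\pi)\ge0$ on the pairings of $E$ such that*
$$f(C\cup S)\,f(C\cup(E\setminus S))=\sum_{\pi\text{ crossing }S}w_{C,E}(\pi)\qquad\text{for all }S\subset E,\ |S|=k.$$

The next proof adapts the classical superposition of two matchings into alternating paths [11]. Related couplings for $b$-matchings appear in [3].

**Lemma 2.3** (Coupling)**.** *If $f_1,\dots,f_t$ are windable on $V\cup\{x,x'\}$, then $U$ and $U'$ can be coupled so that $|U\setminus U'|\le1$.*

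*Proof.* Draw independent configurations $\omega=(S_r)$ and $\omega'=(S'_r)$ from the two posteriors. Put $C_r=S_r\cap S'_r$ and $E_r=S_r\triangle S'_r$. For each $r$, draw a pairing $\pi_r$ of $E_r$ crossing $S_r\setminus C_r$, with probability $w^r_{C_r,E_r}(\pi_r)/(f_r(S_r)f_r(S'_r))$. The probability of the whole outcome is proportional to
$$\prod_r w^r_{C_r,E_r}(\pi_r).\tag{3}$$

Call $(r,i)$ an *edge* if $i\in E_r$. Give it the sign $+$ if $i\in S_r$, and $-$ otherwise. Link two edges if they are paired by some $\pi_r$, or if they involve the same record. A record has at most two edges, so every edge has one link of the first kind and at most one of the second. The components are therefore paths and cycles, along which the signs alternate. Each of $x,x'$ has at most one edge, which is then the end of a path.

Call a component *free* if it involves neither $x$ nor $x'$. Reverse the signs on all free components, keeping the $C_r,E_r,\pi_r$ fixed. The signs still alternate, so the batches keep their sizes and no record is used twice. We obtain a new pair of configurations $(\tilde\omega,\tilde\omega')$ of $\mathcal D$ and $\mathcal D'$. This map is an involution and preserves (3). Hence $\tilde\omega'$ has the same law as $\omega'$, and we couple $\omega$ with $\tilde\omega'$.

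A record of $V$ with zero or two edges is used in both of these configurations or in neither. The same holds for a record whose only edge lies in a free component, because its sign was reversed. So an element of $U\triangle U'$ is either one of $x,x'$ having no edge, or the record at the far end of a path starting at $x$ or $x'$. Each of $x,x'$ accounts for at most one element. Thus $|U\triangle U'|\le2$, and the two sets have equal size. □

### 2.3 The Gaussian Likelihood

Encode $S\subset E$ by signs, with $s_i=1$ exactly when $i\in S$. By the parallelogram identity,
$$f_r(C\cup S)\,f_r(C\cup(E\setminus S))\ \propto\ \exp\Big(-\frac1{4\sigma^2}\Big\|\sum_{i\in E}s_ig_{r,i}\Big\|^2\Big),\tag{4}$$
with a factor independent of $S$. The observation $y_r$ has disappeared, which is why the result holds for every transcript. What remains is an Ising weight with interactions of both signs. Our main technical result, proved in Appendix A.1, shows that such a weight is a positive combination of pairings when its interactions are weak.

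**Proposition 2.4** (Weak interactions are windable)**.** *Let $|E|=2k$, and let $u_{ij}$ be real numbers with $|u_{ij}|\le1/(100k)$. There are weights $w(\pi)>0$ such that, for every $k$-subset $S$ of $E$,*
$$\prod_{i<j}(1+u_{ij}s_is_j)=\sum_{\pi\text{ crossing }S}w(\pi).$$

*Proof of Theorem 2.1.* By Lemma 2.3, it suffices to check Definition 2.1 for all $k\le b$. For $k\le1$ there is one pairing and the left side does not depend on $S$. This settles $b=1$.

For $k=2$, the set $E$ has three splits into two pairs. Let $A_j=\exp(-Q_j/4\sigma^2)$ be the right side of (4) on split $j$. Each split is crossed by the two other splits, viewed as pairings. So the weights are $w_1=(A_2+A_3-A_1)/2$, and symmetrically. Since $Q_1+Q_2+Q_3\le4\sum_{i\in E}\|g_{r,i}\|^2\le16L^2$, for $\sigma^2\ge3L^2$ we have
$$A_2+A_3\ge2e^{-2L^2/\sigma^2}\ge1\ge A_1.$$

In general, (4) is proportional to $\prod_{i<j}(1+u_{ij}s_is_j)$ with $u_{ij}=-\tanh(\langle g_{r,i},g_{r,j}\rangle/2\sigma^2)$. If $\sigma^2\ge50bL^2$, then $|u_{ij}|\le1/(100b)\le 1/(100k)$, and Proposition 2.4 applies. □

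The proof checks each step separately. The noise level, clipping norm and batch size may therefore be chosen from past iterates, provided that each step meets one of the three conditions. The resulting bounds can be fed to a Rényi filter [9]. For $b=1$ the proof does not use the form of $f_r$, so it covers any noise distribution.

## 3 Minibatches can Start an Avalanche*

### 3.1 Results

**Theorem 3.1** (Low noise)**.** *Let $b\ge2$.*

*(a) Suppose that $\sigma^2\le(b-1)L^2$. There is $a>0$ such that, for arbitrarily large $n$, some smooth loss on $\mathbb R^2$, neighboring datasets and transcript with $m\ge n/3$ satisfy*
$$\sum_{i\in V}\big|\mathbb P[i\in U]-\mathbb P[i\in U']\big|\ge\frac{n^a}3\qquad\text{and}\qquad\varepsilon_t(\alpha)\ge\frac{n^{2a}}{36\,m^2}\quad\text{for all }\alpha>1.$$
*For fixed $\sigma/L$, any $a<1/2$ is possible once $b$ is large enough.*

*(b) Suppose that $\sigma^2<L^2/\log2$. For arbitrarily large $m$, there is an example on $\mathbb R^3$ with $n=O(m\log m)$ in which $U$ and $U'$ equal two fixed disjoint sets, each with probability at least $1-1/m$. The two laws of $y_{t+1}$ are within total variation $1/m$ of $\mathcal N(\pm bLe_1,\sigma^2I)$.*

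*In both parts, the transcript has the same density under $\mathcal D$ and $\mathcal D'$.*

In (b), the past has incurred no privacy loss at all. Yet the next step behaves as if there were no subsampling and its entire batch had been replaced.

### 3.2 Prescribing the Posterior

For each step $r\le t$, specify a set of *allowed* records, and specify also a set of *compulsory* records. A configuration is *admissible* if each step uses only allowed records and every compulsory record of the dataset is used.

**Lemma 3.2** (Realization)**.** *Let $h_{r,i}\in\mathbb R$ and $v_{r,i}\in\mathbb R^{d-1}$ with $\|v_{r,i}\|<L$. Assume that both datasets have admissible configurations. There are smooth losses on $\mathbb R^d$ and transcripts whose two posteriors are arbitrarily close to the laws proportional to*
$$\mathbf 1[\omega\text{ admissible}]\ \prod_r\exp\Big(h_r(S_r)-\frac{\|v_r(S_r)\|^2}{2\sigma^2}\Big).\tag{5}$$
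*The vectors $g_{t+1,i}$ can be chosen freely in the ball of radius $L$.*

*Proof.* Add $\Lambda$ to $h_{r,i}$ when $i$ is compulsory and allowed at step $r$. Subtract $\Lambda$ when $i$ is not allowed. The coefficient of $\Lambda$ in $\sum_rh_r(S_r)$ is maximal exactly on admissible configurations. So the product alone reproduces (5) as $\Lambda\to\infty$.

With these modified values, set $g_{r,i}=(v_{r,i},\eta h_{r,i})$ and $y_r=(0,\sigma^2/\eta)$. For small $\eta>0$ all the gradients have norm less than $L$, and
$$f_r(S)\propto\exp\Big(h_r(S)-\frac{\|v_r(S)\|^2+\eta^2h_r(S)^2}{2\sigma^2}\Big).$$
This tends to the required factor as $\eta\to0$. The iterates $\theta_0,\dots,\theta_t$ are distinct, so bump functions give a smooth loss with any prescribed gradients at these points. □

### 3.3 Trees of Batches

A *gadget* has slots $0,1,\dots,K$ with $K\ge2b-1$, and carries a law on $b$-subsets of slots,
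$$\nu(S)\propto\exp\big(h(S)-v(S)^2/2\sigma^2\big),\qquad h_j\in\mathbb R,\quad v_j\in(-L,L).$$
Its influences and its gain are
$$\psi_j=\nu(j\in S\mid0\in S)-\nu(j\in S\mid0\notin S),\qquad G=\sum_{j=1}^K|\psi_j|.$$
The batch size is fixed, so $\sum_{j\ge1}\psi_j=-1$. Hence $G>1$ as soon as one slot is positively correlated with slot $0$. We amplify this gain by broadcasting on a tree, where influences multiply along paths, as in [7].

*Proof of Theorem 3.1(a).*

**Step 1: A gadget with $G>1$.** Take $h=0$, $v_0=L'$, $v_1=-L'$ and all other $v_j=0$, where $L'<L$. The odds ratio between the events $0\in S$ and $1\in S$ is
$$e^{L'^2/\sigma^2}\,\frac{\binom{K-1}{b}\binom{K-1}{b-2}}{\binom{K-1}{b-1}^2}\ \xrightarrow[K\to\infty]{}\ e^{L'^2/\sigma^2}\,\frac{b-1}b.$$
We have $L^2/\sigma^2\ge\frac1{b-1}>\log\frac b{b-1}$. So the odds ratio exceeds one for $L'$ close to $L$ and $K$ large, and then $\psi_1>0$. Put $a=\log G/\log K\in(0,1]$.

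**Step 2: The tree.** Arrange the steps in two complete $K$-ary trees with $H$ levels each, and place a copy of the gadget at each step. Records are assigned to slots as follows.

- Slot $j\ge1$ of a step and slot $0$ of its $j$-th child hold the same record, which is compulsory.
- At the last level, slots $1,\dots,K$ hold distinct *leaf* records, which are not compulsory.
- Slot $0$ holds $x$ at the left root and $x'$ at the right root. Each is compulsory in its own dataset.

A step is allowed only the records in its slots. Then $n=1+Kt\le3K^H$ and $m=1+(K-b)t\ge\max(n/3,b)$.

Generate the batches from the roots downwards. A root takes its slot $0$ exactly when that record belongs to the dataset. Any other step takes its slot $0$ exactly when its parent has left that record. Given this information, the step draws its batch from the corresponding conditional law of $\nu$.

Conditioning divides $\nu(S)$ by a number that depends only on whether $0\in S$, and this factor can be absorbed in $h_0$. The resulting law thus has the form (5). The construction of Lemma 3.2 is invariant under exchanging the two trees together with $x$ and $x'$. So its transcript has the same density under both datasets.

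**Step 3: The displacement.** Let $\Delta$ be the difference, between the two datasets, in the probability that a given step takes its slot $0$. The corresponding difference in the probability that it leaves slot $j$ is $-\psi_j\Delta$. At the roots $\Delta=\pm1$. By induction on the level,
$$\sum_{i\text{ leaf}}\big|\mathbb P[i\in U]-\mathbb P[i\in U']\big|=2G^H.$$
Lemma 3.2 gives actual posteriors for which this sum is at least $G^H=K^{aH}\ge n^a/3$.

**Step 4: The next release.** For each leaf, let $g_{t+1,i}=\pm Le_1$ according to the sign of $\mathbb P[i\in U]-\mathbb P[i\in U']$. Let the other gradients be zero. The two means of $\langle y_{t+1},e_1\rangle$ differ by at least $bLG^H/m$.

By Hoeffding's lemma this variable is sub-Gaussian, with variance proxy $\sigma^2+b^2L^2\le2b^2L^2$. The Donsker–Varadhan formula, applied to linear functions, gives
$$\varepsilon_t(\alpha)\ge KL\ge\frac{(bLG^H/m)^2}{4b^2L^2}\ge\frac{n^{2a}}{36m^2}.$$

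Steps 2 to 4 apply to any gadget with $G>1$. Appendix A.3 gives gadgets that reach every exponent $a<1/2$. □

Part (b) uses the same tree, with each step replaced by a chain of steps. It is proved in Appendix A.4.

### 3.4 Discussion

| regime | unused records displaced | RDP of the next step |
|---|---|---|
| $b=1$, or $\sigma^2\ge50bL^2$ | at most one | that of $\mathrm{Sub}_{b,m}$ |
| $\sigma^2\le(b-1)L^2$ | $\Omega(n^a)$ | $\Omega(n^{2a}/m^2)$ |
| $b\ge2$ and $\sigma^2<L^2/\log2$ | all of them | tends to $2\alpha b^2L^2/\sigma^2$ |

Table 1: Worst-case effect of one record, conditionally on the transcript.

The threshold has a simple reading. Two records compete for a place in a batch, which lowers the log-odds of their appearing together by about $1/b$. If their gradients are opposite, they also hide each other, which raises these log-odds by $L^2/\sigma^2$. Avalanches appear when the second effect wins.

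The transcripts of Theorem 3.1 are very unlikely. By continuity, the failure of the rate $m^{-2}$ persists on an open set of transcripts, which has positive probability. The theorem therefore rules out a worst-case bound of that order for each step. It does not give a comparable lower bound for a whole epoch. Likewise, Theorem 2.2 is optimal for each step, but we do not claim that its sum is optimal for an epoch.

## Conclusion

Neighboring datasets remain neighbors throughout a shuffled epoch when the noise variance is at least a constant times $bL^2$. Subsampling guarantees then apply at each step, whatever has been observed. With batch size one no condition on the noise is needed for this, which settles the conjectures of [1]. For every $b\geq 2$ the condition is necessary up to a constant factor. We have not determined the best constant, nor the exact growth of avalanches when $L^2\ll\sigma^2\ll bL^2$.

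## A Missing Proofs

### A.1 Proof of Proposition 2.4

We first construct real weights that satisfy the identity. We then prove that they are positive by locating the zeros of a polynomial.

**Step 1: Real weights.** Expand the product over the graphs $\Gamma$ on $E$, writing $u^\Gamma=\prod_{ij\in\Gamma}u_{ij}$:
$$F(s):=\prod_{i<j}(1+u_{ij}s_is_j)=\sum_\Gamma u^\Gamma\prod_{i\text{ of odd degree in }\Gamma}s_i.$$

The edges of any graph can be partitioned into cycles and simple paths so that no two paths share an endpoint. Indeed, remove cycles until a forest remains, and then repeatedly remove a path between two leaves. Fix such a partition for every connected graph, and partition other graphs component by component. Let $M(\Gamma)$ be the set of endpoint pairs of the paths. It is a pairing of the vertices of odd degree.

Put $\chi_{\{i,j\}}=\mathbf 1[s_i\ne s_j]$, so that $s_is_j=1-2\chi_{\{i,j\}}$. Then
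$$F(s)=\sum_\Gamma u^\Gamma\prod_{p\in M(\Gamma)}(1-2\chi_p)=\sum_Mc(M)\prod_{p\in M}\chi_p.$$
Here $M$ ranges over sets of disjoint pairs, and $c(M)$ is defined by expanding in formal variables $\chi_p$.

If $|S|=k$, exactly $(k-|M|)!\prod_{p\in M}\chi_p$ pairings cross $S$ and contain $M$. So the required identity holds with
$$w(\pi)=\sum_{M\subset\pi}\frac{c(M)}{(k-|M|)!}.$$

**Step 2: A zero-free disk.** Fix $\pi$, and define
$$Z(z)=\sum_{M\subset\pi}c(M)z^{|M|}=\sum_\Gamma\phi(\Gamma),\qquad\phi(\Gamma)=u^\Gamma(1-2z)^{|M(\Gamma)\cap\pi|}.$$
This real polynomial has degree at most $k$, and $Z(0)=\prod_{i<j}(1+u_{ij})>0$. We claim that $Z(z)\ne0$ for all complex $z$ with $|z|\le4k$.

Let $N=2k$, so that $|u_{ij}|\le1/(50N)$ and $|1-2z|\le1+4N$. A *piece* is a simple path or a cycle with $l\ge1$ edges. Give it the weight $q(P)=(50N)^{-l}$, multiplied by $1+4N$ if it is a path whose endpoints form a pair of $\pi$. Then $|\phi(\Gamma)|$ is at most the product of the weights of the pieces of $\Gamma$. We write $|P|$ for the number of vertices of a piece, and likewise for a connected graph.

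Consider the pieces with $l$ edges through a given vertex $i$. There are at most $(l+1)N^l/2$ paths and at most $N^l/2$ cycles. At most $(l+1)N^{l-1}/2$ of the paths have their endpoints paired by $\pi$, since one endpoint determines the other. Therefore
$$\sum_{P\ni i}q(P)\,3^{|P|-1}\le\sum_{l\ge1}3(l+1)\Big(\frac3{50}\Big)^l=3\,(0.94^{-2}-1)<0.4<\log\frac32.\tag{6}$$

A *cluster at $i$* is a set of pieces whose union is connected and contains $i$. The empty set counts as a cluster with the single vertex $i$. The weight of a cluster is $\prod q(P)$ multiplied by $2$ for each of its vertices. We show by induction on $j$ that the clusters at $i$ with at most $j$ pieces have total weight at most $3$. For $j=0$ the total is $2$.

Given a nonempty cluster, remove its pieces through $i$. The other pieces form vertex-disjoint connected groups, each with fewer than $j$ pieces. Each group contains a vertex $i'\ne i$ of some removed piece $P$. Attach the group to one such position $(P,i')$, and attach the empty cluster to every other position. This encoding is injective, and it counts every vertex other than $i$ at least once. By the induction hypothesis and (6), the total weight is at most
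$$2\prod_{P\ni i}\big(1+q(P)3^{|P|-1}\big)\le3.$$
Subtracting the empty cluster, we obtain
$$\sum_{\Gamma\ni i}|\phi(\Gamma)|\,2^{|\Gamma|}\le1,\tag{7}$$
where the sum is over connected graphs with at least one edge.

We finish with the usual induction for the Gruber–Kunz criterion [10]. For $W\subset E$, let $Z_W$ be the sum of $\phi$ over the graphs on $W$, with $Z_\emptyset=1$. We show by induction on $|W|$ that $|Z_W|\ge\frac12|Z_{W\setminus i}|$ for all $i\in W$. Since $\phi$ is multiplicative over components,
$$Z_W=Z_{W\setminus i}+\sum_{\Gamma\ni i}\phi(\Gamma)\,Z_{W\setminus\Gamma},$$
where $\Gamma$ is the component of $i$, and $W\setminus\Gamma$ denotes removal of its vertices. By induction, $|Z_{W\setminus\Gamma}|\le2^{|\Gamma|-1}|Z_{W\setminus i}|$. By (7), the sum then has modulus at most $\frac12|Z_{W\setminus i}|$. This completes the induction, and gives $|Z(z)|=|Z_E|\ge2^{-N}>0$.

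**Step 3: Positivity.** By Step 2 we can write $Z(z)=Z(0)\prod_{i=1}^k(1+\zeta_iz)$ with $|\zeta_i|<1/(4k)$. With $e_j$ the elementary symmetric polynomials, set
$$R(\lambda)=\sum_{j=0}^k\frac{e_j(\lambda\zeta_1,\dots,\lambda\zeta_k)}{(k-j)!}.$$
This is a real polynomial, with $R(0)=1/k!$ and $w(\pi)=Z(0)R(1)$.

The Grace–Walsh–Szegő theorem [15] states that if a polynomial is symmetric and affine in each variable, then its value at any points of a disk equals its value at $(\zeta,\dots,\zeta)$ for some $\zeta$ in that disk. So for each $\lambda\in[0,1]$ there is $\zeta$ with $|\zeta|<1/(4k)$ and
$$R(\lambda)=\sum_{j=0}^k\binom kj\frac{\zeta^j}{(k-j)!}.$$
If $\zeta=0$, this equals $1/k!$. Otherwise it equals $\zeta^k\mathcal L_k(-1/\zeta)$, where $\mathcal L_k$ is the Laguerre polynomial.

The zeros of $\mathcal L_k$ are the eigenvalues of the symmetric tridiagonal matrix with diagonal $1,3,\dots,2k-1$ and off-diagonal $1,2,\dots,k-1$. Its row sums are less than $4k$, so these zeros have modulus less than $4k$. Hence $R$ does not vanish on $[0,1]$. It follows that $R(1)>0$ and $w(\pi)>0$. □

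### A.2 End of the Proof of Theorem 2.2

**Optimality.** In Lemma 3.2, allow only a fixed set of $tb$ common records. Then $U$ and $U'$ converge to two fixed neighboring sets, whose next gradients are arbitrary. Both kinds of divergence are lower semicontinuous. So any guarantee valid for all transcripts is also valid for $\mathrm{Sub}_{b,m}$.

**The bound (2).** We follow the moment expansion of [17], for real $\alpha$. Let $\rho=b/m$. A uniform batch can be drawn in two stages. First draw $b-1$ of the $m-1$ common records. Then add the differing record with probability $\rho$, and a further common record otherwise.

By joint convexity we may condition on the first stage and subtract its sum. It remains to compare
$$P=(1-\rho)P_0+\rho p\qquad\text{and}\qquad Q=(1-\rho)P_0+\rho p'.$$
Here $p$ and $p'$ belong to the family $\mathcal G=\{\mathcal N(g,\sigma^2I):\|g\|\le L\}$, and $P_0$ is a mixture over $\mathcal G$.

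Put $X=P/Q-1$ and $\beta=4L^2/\sigma^2\le1$. Since $Q$ is also a mixture over $\mathcal G$, Jensen's inequality gives, for real $j\ge2$,
$$\mathbb E_Q|X|^j\le\rho^j\sup_{p''\in\mathcal G}\int\frac{|p-p'|^j}{(p'')^{j-1}}\le2\rho^je^{j(j-1)\beta/2}.$$
For $j=2$ we compute the integral exactly. Let $\xi$ and $\xi'$ be the means of $p$ and $p'$ minus that of $p''$, divided by $\sigma$. The integral equals
$$e^{\|\xi\|^2}+e^{\|\xi'\|^2}-2e^{\langle\xi,\xi'\rangle}\le4\sinh\beta\le5\beta.$$
Finally, for $X\ge-1$ and a suitable constant $c'_\alpha$,
$$(1+X)^\alpha\le1+\alpha X+\tfrac{\alpha(\alpha-1)}2X^2+c'_\alpha\big(|X|^3+|X|^{\alpha+3}\big).$$
Take expectations under $Q$, where $\mathbb E_QX=0$, and use $\log(1+z)\le z$. This gives $D_\alpha(P\|Q)\le\frac52\alpha\beta\rho^2+c_\alpha\rho^3$, which is (2). □

### A.3 The Exponent in Theorem 3.1(a)

Fix $\sigma/L$, let $b$ be large, and take $K=2b-1$. Set $v_0=L/2$ and $v_K=0$. Give half of the other slots the value $\sigma/\sqrt b$, and the other half $-\sigma/\sqrt b$.

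Let $s_j=\pm1$ indicate whether $j\in S$. Put $X=\sum_{j\ge1}s_jv_j/\sigma$ and $\kappa=L/(2\sigma)$. Since $\sum_js_jv_j=2v(S)-v_0$, the choice $h_j=v_0v_j/(2\sigma^2)$ gives
$$\nu(S)\propto\exp\big(-(\kappa s_0+X)^2/8\big).$$

For a uniform $b$-subset, conditioned on either value of $s_0$, the hypergeometric central limit theorem shows that $X$ converges in law to $\mathcal N(0,2)$. The weight above, and its product with $X$, are bounded continuous functions of $X$. Hence $\mathbb E_\nu[X\mid s_0=\pm1]\to\mp\kappa/3$.

The difference of these two expectations is $2\sum_{j\geq 1}\psi_jv_j/\sigma$, whose absolute value is at most $2G/\sqrt b$. So $G\ge(\kappa/3-o(1))\sqrt b$, and $\liminf_{b\to\infty}\log G/\log K\ge1/2$. □

### A.4 Proof of Theorem 3.1(b)

Choose $L'<L$ with $L'^2/\sigma^2>\log2$.

**Step 1: A rigid chain.** Take $l$ steps and $l+1$ pairs of records $A_0,\dots,A_l$. Step $r$ is allowed the records of $A_{r-1}\cup A_r$, and $b-2$ records of its own. At step $r$, the vectors $v_{r,i}\in\mathbb R^2$ are $\pm L'e_1$ on $A_{r-1}$, $\pm L'e_2$ on $A_r$, and zero elsewhere. Set $h=0$. All records outside $A_0\cup A_l$ are compulsory.

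Each step must take two records from $A_{r-1}\cup A_r$. If the first step takes $j$ records from $A_0$, then every step takes $j$ from $A_{r-1}$ and $2-j$ from $A_r$. For $j\in\{0,2\}$, the weight in (5) is $1$. For $j=1$, every step has weight $e^{-L'^2/\sigma^2}$, and each inner pair can be shared in two ways.

Label $A_0$ as slots $\{0,1\}$ and $A_l$ as slots $\{2,3\}$. The chain takes exactly two of these four slots. It takes $\{0,1\}$ or $\{2,3\}$ with weight $1$, and each mixed pair with weight
$$q=2^{l-1}e^{-lL'^2/\sigma^2},$$
which decays geometrically in $l$.

**Step 2: The tree.** Build the two trees of Section 3.3 with $K=3$, with a chain at every node. Slot $0$ is taken with probability $1/2$ in a single chain, so $h_0$ needs no correction. There are $T=3^H-1$ nodes. Of the $1+3T$ records in slots, $2T$ are used. Thus $m=3^H$ and $n=m+blT$.

Given the state of its slot $0$, a node takes a mixed pair with probability at most $2q$. Choose $l=O(\log m)$ so that $2qT\le1/(2m)$. If no node takes a mixed pair, the state of each root determines the state of every leaf below it, and reversing the root reverses every leaf. Both roots are reversed between $\mathcal D$ and $\mathcal D'$. The unused sets are then two complementary sets of leaves, $U_0$ and $U'_0$.

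Lemma 3.2 gives actual posteriors with $\mathbb P[U=U_0]\ge1-1/m$ and $\mathbb P[U'=U'_0]\ge1-1/m$. The symmetry between the two trees again gives equal densities. Finally, set $g_{t+1,i}=Le_1$ on $U_0$ and $g_{t+1,i}=-Le_1$ on $U'_0$. On the two events above, the next batch sums are $bLe_1$ and $-bLe_1$, which proves the claim. □
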